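# Hampel's problem for the residual scale with proportionally many normal predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number $p$ of regression coefficients is fixed, the best trade-off between efficiency and gross-error sensitivity for the residual scale is the same as in a pure scale model. We show that no equivariant estimator achieves this trade-off when $p/n\to\kappa\in(0,1)$, and we determine the one that replaces it. The central model has normal errors and normal predictors. A fraction of order $n^{-1/2}$ of the data is arbitrary, and may include leverage points. The infimum of the asymptotic variance under a sensitivity bound is the value of an explicit convex program, and corrected one-step M-scales approach it. As the efficiency tends to one, the smallest sensitivity is asymptotically $(\tan\theta)/\theta$ times its classical value, where $\cos\theta=1-\kappa$. As the sensitivity decreases to that of the MAD, the best efficiency vanishes exponentially fast.

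*Keywords:* residual scale, Hampel optimality, gross-error sensitivity, efficiency, high-dimensional regression

*2020 MSC:* 62F35, 62J05

## 1. Introduction

Tests, intervals and model selection criteria in regression all need an estimate of the error scale that is both accurate and resistant to outliers. Van Aelst, Willems and Zamar (2013) studied this problem for generalized M-scales. They showed that the influence function of their one-step scales depends neither on the regression fit nor on the distribution of the predictors. In their Theorem 3 they used this to reproduce Hampel's optimal influence function (Hampel et al., 1986) while keeping a high breakdown point. For instance, 95% Gaussian efficiency can be combined with gross-error sensitivity 2.691, for any fixed number of predictors.

Robust residual scales are known to be biased when $p/n$ is not small. Corrections were proposed by Maronna and Yohai (2010) and Koller and Stahel (2011). The distortion of the residuals was studied by Mammen (1996) and El Karoui and Purdom (2018). The exact asymptotics of El Karoui et al. (2013) and Donoho and Montanari (2015) concern the regression coefficients, while Comminges et al. (2021) give rates for the noise level in a sparse sequence model. To our knowledge, the best combination of efficiency and sensitivity for the residual scale has not been determined when $p$ is proportional to $n$.

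We solve this problem over all equivariant estimators. The answer is strictly worse than Hampel's, so no choice of loss functions, regression fits or correction factors extends the fixed-$p$ optimum to this regime. For example, if $p/n\to1/2$, then sensitivity 2.691 allows an efficiency of at most 70.4% relative to the least squares scale. We also find the sharp cost of dimension at high efficiency, and show that clipping the squared residuals is no longer optimal.

The central model $H_0$ is
$$y_i=x_i^t\beta_0+\sigma_0u_i,\qquad x_i=(1,z_i^t)^t\in\mathbb R^p,\qquad i=1,\dots,n.$$
The following assumptions hold throughout.

**(A1)** The errors $u_i$ have the standard normal distribution $\Phi$. They are independent of the predictors $z_i$, which have a nondegenerate normal distribution.

**(A2)** $p/n\to\kappa\in(0,1)$. We write $\nu=1-\kappa$.

The observations are drawn independently from
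$$H_n=(1-r/\sqrt n)H_0+(r/\sqrt n)H_n^*,\tag{1}$$
where $r\ge0$ is fixed and $H_n^*$ is an arbitrary distribution of $(y,z)$. Let $X$ be the design matrix. We consider estimators that are equivariant, meaning that $\hat\sigma_n(X,cy+Xb)=|c|\hat\sigma_n(X,y)$.

Since $p$ grows, there is no fixed functional to differentiate. We therefore define sensitivity through asymptotic bias, as in Rieder (1994). Put $T_n=\sqrt n\log(\hat\sigma_n/\sigma_0)$. Suppose that under every sequence (1), $T_n$ is tight and each of its subsequential limit laws has a mean.

- The *gross-error sensitivity* $\mathrm{GES}(\hat\sigma)$ is the smallest $\gamma$ such that all these means lie in $[-\gamma r,\gamma r]$, for every $r\ge0$.
- The *asymptotic variance* $\mathrm{ASV}(\hat\sigma)$ is the supremum of the variances of the limit laws for $r=0$.

Neither asymptotic linearity nor asymptotic normality is required. At the central model the least squares scale has asymptotic variance $1/(2\nu)$. We define the *efficiency* as $1/(2\nu\,\mathrm{ASV})$, so the ordinary loss of degrees of freedom is already accounted for.

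Below, $Z$ is standard normal, $\varphi$ is its density, and $\varphi_\kappa$ is the $N(0,\kappa)$ density. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Phi)$, and $h_q$ is the orthonormal Hermite polynomial of degree $q$. Vectors carry the Euclidean norm and matrices the operator norm.

Section 2 gives the lower bound and Section 3 constructs estimators that match it. Section 4 solves the optimality problem and analyzes both ends of the trade-off. Proofs are in the Appendix, Section 5.

## 2. Influence function and efficiency

Let $\mathcal C$ be the set of even functions $\chi\in L^2(\Phi)$ with
$$E\chi(Z)=0,\qquad E[\chi(Z)(Z^2-1)]=1.$$
These are the usual conditions on the influence function of a scale. Least squares corresponds to $\chi_{LS}(t)=(t^2-1)/2$. Define
$$\mathcal S\chi(x)=E\chi(x+\sqrt\kappa Z),\qquad \psi_\chi(y)=\frac{\mathcal S\chi(\sqrt\nu\,y)}{\nu},\qquad V(\chi)=\frac1{2\nu}+\frac{\|\chi-\chi_{LS}\|^2}{\nu^2}.$$
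Mehler's formula gives $\langle\psi_\chi,h_q\rangle=\nu^{q/2-1}\langle\chi,h_q\rangle$. Hence for $\chi\in\mathcal C$ we have $\psi_\chi\in\mathcal C$ and
$$V(\chi)=\frac1{2\nu}+\sum_{q\ge4}\nu^{-q}\langle\psi_\chi,h_q\rangle^2.\tag{2}$$
By the Cauchy–Schwarz inequality, $\mathcal S\chi(z)=\int\chi(t)\varphi_\kappa(t-z)\,dt$ is an entire function, and
$$|\mathcal S\chi(z)|\le C\|\chi\|e^{C|z|^2},\qquad z\in\mathbb C,\tag{3}$$
where $C$ depends only on $\kappa$.

**Theorem 1.** *Assume (A1)–(A2). If an equivariant estimator has finite ASV and GES, then there is a $\chi\in\mathcal C$ with*
$$\sup|\psi_\chi|\le\mathrm{GES}(\hat\sigma),\qquad V(\chi)\le\mathrm{ASV}(\hat\sigma).$$

The proof contaminates only the errors. It is an information calculation of the type used for indirectly observed data (van der Vaart, 1991). The weights in (2) come from power sums of the residual projection, which already appear in Anscombe (1961).

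We say that $\hat\sigma$ has *influence function* $\psi$ if the limit laws of $T_n$ have mean $r\int\psi\,dQ$ whenever only the errors are contaminated, independently of the predictors, by a fixed distribution $Q$.

**Corollary 1.** *If the estimator in Theorem 1 has an even influence function $\psi$, then $\psi$ agrees almost everywhere with an entire function. In particular, $\psi$ cannot be constant outside a bounded interval.*

This excludes Hampel's optimal influence function. It also excludes the fixed-$p$ influence functions of the S-, $\tau$- and MM-scales based on the step, Huber, biweight or Yohai–Zamar losses.

## 3. Corrected one-step M-scales

Let $\chi\in\mathcal C$ be infinitely differentiable and constant outside a bounded interval. It need not be monotone on $[0,\infty)$. Put $s=\lceil\sqrt n\log n\rceil$ and $\lambda=\log n$. Write $[x]_c=\max(-c,\min(x,c))$, applied coordinatewise to vectors.

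For a set $I$ of rows, let $P^I$ be the residual projection of $X_I$. Call $I$ *balanced* if $|I|\ge n-s$, $X_I$ has rank $p$, and
$$\|P^I_{JJ}-(1-p/n)\mathrm{Id}\|\le n^{-1/5}\quad\text{for all }J\subset I\text{ with }|J|\le4s.$$
The estimator has four steps. Ties are broken by a fixed ordering of index sets.

1. *Screen the design.* Keep a largest balanced set $I$. From now on $y$ contains only these rows, $P=P^I$, $m=|I|-p$ and $\nu_n=m/|I|$.

2. *Compute a least trimmed squares (LTS) fit.* Let $\tilde d$ minimize $\|P(y-d)\|$ over vectors $d$ with at most $s$ nonzero entries. Put $\tilde\sigma^2=\|P(y-\tilde d)\|^2/m$.

3. *Winsorize the very large errors.* Put
$$a=\nu_n\tilde d+P(y-\tilde d),\qquad \hat d=(a-[a]_{\lambda\tilde\sigma})/\nu_n,\qquad \hat e=P(y-\hat d),$$
and $\hat\sigma_W^2=\|\hat e\|^2/m$. The vector $a$ is a debiased estimate in the sense of Zhang and Zhang (2014).

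4. *Take one step:*
$$\hat\sigma_\chi=\hat\sigma_W\exp\Big\{\frac1m\sum_{i\in I}\chi\Big(\frac{\hat e_i}{\hat\sigma_W\sqrt{P_{ii}}}\Big)\Big\}.\tag{4}$$

If a step is undefined, we use the least squares scale.

An ordinary one-step estimator would divide the sum in (4) by the number of observations. When $\kappa>0$, an outlier also inflates all the other residuals, and their combined effect is quadratic in its size. Dividing by $m$ cancels this effect.

**Theorem 2.** *Assume (A1)–(A2) and let $\chi$ be as above. Under any sequence (1), with $O$ the set of contaminated observations,*
$$\sqrt n\log\frac{\hat\sigma_\chi}{\sigma_0}=U_n+\frac1{\sqrt n}\sum_{j\in O\cap I}\psi_\chi\Big(\frac{y_j-x_j^t\beta_0}{\sigma_0}\Big)+o_P(1).$$
*The conditional law of $U_n$ given $X$, $O$ and $(y_j)_{j\in O}$ converges in probability to $N(0,V(\chi))$. Consequently $\hat\sigma_\chi$ has influence function $\psi_\chi$, and*
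$$\mathrm{ASV}(\hat\sigma_\chi)=V(\chi),\qquad \mathrm{GES}(\hat\sigma_\chi)=\sup|\psi_\chi|.$$

Steps 1 and 2 are combinatorial searches. We make no claim about their computational cost.

**Remark 1** (Breakdown point). A high breakdown point can be added at no asymptotic cost. Let $\sigma^*$ be the LTS scale that trims $\lfloor(n-p)/2\rfloor$ residuals (Rousseeuw and Leroy, 1987). For data in general position its breakdown point tends to $\nu/2$.

Under (1), $\sigma^*/\sigma_0$ is bounded in probability because all outliers can be trimmed. So is $\sigma_0/\sigma^*$. Indeed, with probability tending to one every retained subset has at least $p+\nu n/3$ clean rows, and the bound $\Pr(\chi^2_k\le xk)\le(ex)^{k/2}$, for small $x$, can be summed over $2^n$ subsets. Hence the median of $\sigma^*/\log n$, $\hat\sigma_\chi$ and $\sigma^*\log n$ has the limit laws of $\hat\sigma_\chi$ and the breakdown point of $\sigma^*$.

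## 4. Optimal loss functions

Theorems 1 and 2 lead to the convex program
$$D_\kappa(\gamma)=\min\{\|\chi-\chi_{LS}\|^2:\ \chi\in\mathcal C,\ \sup|\mathcal S\chi|\le\nu\gamma\}.\tag{5}$$
By (3) the feasible set is closed in $L^2(\Phi)$. It is also convex, so there is a unique minimizer whenever it is nonempty. For $\kappa=0$, (5) is Hampel's problem. Let $q_0=\Phi^{-1}(3/4)$, and let $\gamma_0=1/(4q_0\varphi(q_0))\approx1.166$ be the sensitivity of the MAD.

**Theorem 3.** *Assume (A1)–(A2). For $\gamma>\gamma_0$,*
$$\inf\{\mathrm{ASV}(\hat\sigma):\ \hat\sigma\text{ equivariant},\ \mathrm{GES}(\hat\sigma)\le\gamma\}=\frac1{2\nu}+\frac{D_\kappa(\gamma)}{\nu^2}<\infty.$$
*The infimum is unchanged if it is restricted to the estimators (4). No equivariant estimator with finite ASV has $\mathrm{GES}\le\gamma_0$.*

A feasible $\chi$ may be unbounded and oscillate rapidly, and truncating it can violate the constraint. Lemma 2 in the Appendix shows that the smooth losses of Section 3 nevertheless suffice.

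The supremum of the efficiency at sensitivity $\gamma$ is thus
$$e_\kappa(\gamma)=\frac1{1+2D_\kappa(\gamma)/\nu}.$$
In particular $e_0(\gamma)$ is the classical optimum.

**Corollary 2.** *For $\gamma>\gamma_0$ and $\kappa\in(0,1)$,*
$$\frac1{e_\kappa(\gamma)}-1\ \ge\ \frac1{(1-\kappa)^3}\Big(\frac1{e_0(\gamma)}-1\Big).$$

The next result gives the exact exponent at the high-efficiency end.

**Theorem 4.** *Let $\theta=\arccos(1-\kappa)$ and fix $\kappa_0\in(0,1)$. As $\nu\gamma\to\infty$, uniformly in $\kappa\in[\kappa_0,1)$,*
$$\log\frac1{D_\kappa(\gamma)}=(1+o(1))\,\gamma\,\theta\cot\theta.$$

Let $\gamma_\kappa(e)=\inf\{\gamma:e_\kappa(\gamma)\ge e\}$. The function $D_\kappa$ is nonincreasing, and efficiency $e$ corresponds to $D_\kappa=\nu(1/e-1)/2$. So Theorem 4 can be inverted.

**Corollary 3.** *For fixed $\kappa\in(0,1)$,*
$$\gamma_\kappa(e)\sim\frac{\tan\theta}{\theta}\,\log\frac1{1-e}\qquad\text{as }e\to1.$$
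*For fixed $e\in(0,1)$,*
$$\gamma_\kappa(e)\sim\frac2\pi\,\frac1{1-\kappa}\,\log\frac1{1-\kappa}\qquad\text{as }\kappa\to1.$$

For comparison, take for $\chi$ the clipped square $\min(t^2,c^2)$, centered and scaled to lie in $\mathcal C$. As $c\to\infty$, both $\sup|\mathcal S\chi|$ and $\log(1/\|\chi-\chi_{LS}\|^2)$ are asymptotic to $c^2/2$. For $\kappa=0$ this is Hampel's solution, whose sensitivity is therefore asymptotic to $\log(1/(1-e))$. For $\kappa>0$ it gives the factor $1/\cos\theta$ in place of $(\tan\theta)/\theta$. Clipping thus loses a factor $\theta/\sin\theta$, which tends to $\pi/2$ as $\kappa\to1$. The loss functions that reach the exponent in Theorem 4 are built from functions whose smoothed versions are chirps $e^{i\tau x^2}$.

**Table 1.** The cost of dimension. The last two rows give the factor multiplying $\log(1/(1-e))$ in the sensitivity as $e\to1$.

| $\kappa$ | 0 | 0.2 | 0.5 | 0.8 |
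|---|---|---|---|---|
| Upper bound on efficiency (%) at GES 2.691, from Corollary 2 | 95.0 | 90.7 | 70.4 | 13.2 |
| Optimal factor | 1 | 1.17 | 1.65 | 3.58 |
| Factor for the clipped square | 1 | 1.25 | 2 | 5 |

At the other end of the trade-off, the MAD has efficiency 36.7% when $p$ is fixed. For $\kappa>0$ its sensitivity can still be approached, but the efficiency collapses.

**Theorem 5.** *For each $\kappa\in(0,1)$, problem (5) is feasible exactly when $\gamma>\gamma_0$. There are constants $c,C>0$, depending on $\kappa$, such that for all sufficiently small $\gamma-\gamma_0>0$,*
$$\exp\Big(-\frac C{\gamma-\gamma_0}\Big)\le e_\kappa(\gamma)\le\exp\Big(-\frac c{\gamma-\gamma_0}\Big).$$

## 5. Appendix

By equivariance we take $\beta_0=0$ and $\sigma_0=1$. Constants $c,C$ may change from line to line. The first lemma is the usual net argument for restricted isometries (Baraniuk et al., 2008).

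**Lemma 1.** *A given set of $n-k$ rows drawn from $H_0$ is balanced with probability tending to one, uniformly in $k\le s$.*

*Proof.* Almost surely these rows have rank $p$. Their residual projection $P$ projects onto a uniformly distributed subspace of dimension $n-k-p$ orthogonal to the constant vector. For a unit vector $x$ with at most $4s$ nonzero entries, $x^tPx$ is therefore $1-O(s/n)$ times a $\mathrm{Beta}((n-k-p)/2,(p-1)/2)$ variable. Chi-square tail bounds give
$$\Pr\big(|x^tPx-(1-p/n)|>n^{-1/5}/2\big)\le C\exp(-cn^{3/5}).$$
The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. Nets for all supports need at most $(9n)^{4s}$ points in total. Since $s\log n=o(n^{3/5})$, a union bound finishes the proof. ∎

### Proof of Theorem 1 and Corollary 1

Write $V$ and $\gamma$ for the ASV and GES. For centered $\ell\in L^2(\Phi)$, put $Z_n(\ell)=n^{-1/2}\sum_i\ell(u_i)$. Under the central model $EZ_n(\ell)^2=\|\ell\|^2$. By separability there is a subsequence along which $T_n$ and the $Z_n(\ell)$ converge jointly, in finite-dimensional distributions, to $T$ and $Z(\ell)$. We have $ET=0$ and $ET^2\le V$. By the Riesz representation theorem there is a centered $\psi\in L^2(\Phi)$ with
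$$E[TZ(\ell)]=\langle\psi,\ell\rangle.$$

Let $\ell\ge-1$ be bounded and centered. Errors with $\Phi$-density $1+r\ell/\sqrt n$ are of the form (1). Their log-likelihood ratio is $rZ_n(\ell)-r^2\|\ell\|^2/2+o_P(1)$. By Le Cam's third lemma, the limit law of $T_n$ then has mean
$$E\big[T\exp\{rZ(\ell)-r^2\|\ell\|^2/2\}\big].\tag{6}$$
Dividing by $r$ and letting $r\to0$ gives $|\langle\psi,1+\ell\rangle|\le\gamma$. Since $1+\ell$ is an arbitrary bounded density, $|\psi|\le\gamma$ almost everywhere.

Next take $N(0,e^{2r/\sqrt n})$ errors. The same likelihood expansion holds with $\ell(u)=u^2-1$, and by scale equivariance (6) equals $r$. Hence $E[\psi(Z)(Z^2-1)]=1$, that is, $\langle\psi,h_2\rangle^2=1/2$.

Let $P$ be the residual projection of $X$ and put $e=Pu$. Then $T_n$ is a function of $(X,e)$, and
$$E[h_q(u_i)\mid X,e]=P_{ii}^{q/2}h_q(e_i/\sqrt{P_{ii}}).$$
For an even centered polynomial $\ell=\sum c_qh_q$ it follows that
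$$E\big(E[Z_n(\ell)\mid X,e]\big)^2=\sum_qc_q^2\,E\Big[\frac1n\sum_{i,j}P_{ij}^q\Big]\longrightarrow\nu c_2^2+\sum_{q\ge4}\nu^qc_q^2.$$
Here we used $\sum_{i,j}P_{ij}^2=n-p$, Lemma 1 and bounded convergence.

Apply the Cauchy–Schwarz inequality to $[T_n]_M$ and $E[Z_n(\ell)\mid X,e]$. Letting $n\to\infty$ and then $M\to\infty$ gives
$$\langle\psi,\ell\rangle^2\le V\Big(\nu c_2^2+\sum_{q\ge4}\nu^qc_q^2\Big).$$
Optimizing over $\ell$ yields
$$V\ge\frac1{2\nu}+\sum_{q\ge4,\ q\text{ even}}\nu^{-q}\langle\psi,h_q\rangle^2.$$
Thus $\chi=\sum_{q\text{ even}}\nu^{1-q/2}\langle\psi,h_q\rangle h_q$ belongs to $\mathcal C$, and $\psi_\chi$ is the even part of $\psi$. The bound $|\psi_\chi|\le\gamma$ holds everywhere by continuity. Together with (2), this proves Theorem 1.

If the estimator has an influence function, (6) identifies it with $\psi$ almost everywhere. If it is even, it therefore agrees with the entire function $\psi_\chi$. This function is not constant because $\psi_\chi\in\mathcal C$. ∎

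### Proof of Theorem 2

With probability tending to one, $|O|\le(r+1)\sqrt n$ and the clean rows form a balanced set, by Lemma 1. So $I$ exists. Since $I$ depends only on $X$, the clean errors remain independent standard normal given $X$, $O$ and $(y_j)_{j\in O}$. It suffices to argue along an arbitrary sequence of conditioning values with these properties.

Within this proof we write $n,\nu,\kappa,O$ for $|I|,\nu_n,1-\nu_n,O\cap I$. Put $N=P-\nu\,\mathrm{Id}$ and $\delta=2n^{-1/5}$. For large $n$, $\|N_{JJ}\|\le\delta$ whenever $|J|\le4s$. Hence
$$\|(Nx)_J\|\le\delta\|x\|\quad\text{if }|J|\le2s\text{ and }x\text{ has at most }2s\text{ nonzero entries}.\tag{7}$$
In particular, outside its $s$ largest coordinates such an $Nx$ is bounded by $\delta\|x\|/\sqrt s$. We also have
$$N^2=(1-2\nu)N+\nu\kappa\,\mathrm{Id}.\tag{8}$$

Introduce independent standard normal $u_j$ for $j\in O$, so that $y=u+d$ with $d$ supported on $O$. Put $e=Pu$, $t_i=e_i/\sqrt{P_{ii}}$, $\chi_i(x)=\chi(x/\sqrt{P_{ii}})$ and $g=\chi-\chi_{LS}$. The Hermite expansion of $g$ contains only degrees four and higher.

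We write $\tilde O(b_n)$ for a quantity bounded by $b_n(\log n)^C$ with probability tending to one. Both $\tilde O(\delta s)$ and $\tilde O(\sqrt s)$ are $o_P(\sqrt n)$.

*Step 1: the Winsorized residuals.* Let $\Delta=d-\tilde d$. By the definition of $\tilde d$ we have $\|e+P\Delta\|\le\|e\|$, so
$$(\nu-\delta)\|\Delta\|^2\le2|e^t\Delta|\le2\sqrt{2s}\,\|e\|_\infty\|\Delta\|.$$
With probability tending to one, $\|e\|_\infty\le2\sqrt{\log n}$. Hence $\|\Delta\|=\tilde O(\sqrt s)$ and $\tilde\sigma=1+\tilde O(n^{-1/2})$.

We have $a=a^0+N\Delta$, where $a^0=\nu d+e$. If $i\notin O$ and $\hat d_i\ne0$, then $|(N\Delta)_i|\ge1$ for large $n$. By (7) there are fewer than $s$ such indices, with probability tending to one.

Define $w$, supported on $O$, by $w_j=([a_j^0]_\lambda-e_j)/\nu$. The map $(x,c)\mapsto x-[x]_c$ is 1-Lipschitz in each argument. Another use of (7) therefore gives
$$\hat e=e+Pw+Pw',\qquad\|w\|=\tilde O(\sqrt s),\qquad\|w'\|=\tilde O(\delta\sqrt s),\tag{9}$$
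where $w'=d-\hat d-w$ has at most $2s$ nonzero entries.

*Step 2: removing the studentization.* By (9), $\eta=\hat\sigma_W^2-1=\tilde O(n^{-1/2})$. Put $\hat t_i=\hat e_i/\sqrt{P_{ii}}$. The function $t\chi'(t)$ is Lipschitz and $E[Z\chi'(Z)]=1$. So (9) and Gaussian concentration give
$$n^{-1}\sum_i\hat t_i\chi'(\hat t_i)=1+\tilde O(\sqrt{s/n}).$$
Expanding (4) in $\eta$,
$$m\log\hat\sigma_\chi=\frac{(m-n)\eta}2+\sum_i\chi(\hat t_i)+\tilde O(\sqrt s)=G(\hat e)+\tilde O(\sqrt s),$$
where
$$G(x)=\sum_i\chi_i(x_i)-\frac\kappa{2\nu}(\|x\|^2-m).$$
The Hessian of $G$ is bounded. Each coordinate of $P\nabla G(Pu)$ is an odd Lipschitz function of $u$, so $\|P\nabla G(e)\|_\infty=\tilde O(1)$. Therefore
$$G(\hat e)=G(e+Pw)+\tilde O(\delta s).$$

*Step 3: the effect on the other residuals cancels.* Let $v=Nw$, so that $Pw=\nu w+v$. For $j\in O$ we have $e_j+\nu w_j=[a_j^0]_\lambda$, and $\chi_j([a_j^0]_\lambda)=\chi_j(a_j^0)$ for large $n$. By (7), both $\sum_{j\in O}|v_j|$ and $\sum_i\min(v_i^2,|v_i|^3)$ are $\tilde O(\delta s)$. Taylor's formula gives
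$$\sum_i\{\chi_i((e+Pw)_i)-\chi_i(e_i)\}=L+\sum_i\chi_i'(e_i)v_i+\frac12\sum_i\chi_i''(e_i)v_i^2+\tilde O(\delta s),\tag{10}$$
with $L=\sum_{j\in O}\{\chi_j(a_j^0)-\chi_j(e_j)\}$.

Consider the quadratic term. We have $E\chi_i''(e_i)=1/P_{ii}$. For a fixed unit vector $x$ supported on $O$, consider
$$\sum_i(Nx)_i^2\{\chi_i''(e_i)-1/P_{ii}\}.$$
The $s$ largest coordinates of $Nx$ contribute $O(\delta^2)$. The remaining sum is a centered function of $u$ with Lipschitz constant at most $C\delta/\sqrt s$. By Gaussian concentration and a $1/4$-net with at most $9^s$ points, this quadratic form is $O(\delta)$ uniformly in $x$, with probability tending to one. Using (8),
$$\frac12\sum_i\chi_i''(e_i)v_i^2=\frac{\|v\|^2}{2\nu}+\tilde O(\delta s)=\frac\kappa2\|w\|^2+\tilde O(\delta s).\tag{11}$$

For the linear term write $\chi_i'(e_i)=e_i/\nu+b_i$, where
$$b_i=g'(t_i)/\sqrt{P_{ii}}+(1/P_{ii}-1/\nu)e_i.$$
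Since $Ne=\kappa e$,
$$\sum_i\chi_i'(e_i)v_i=\frac\kappa\nu e^tw+R,\qquad R=\sum_{j\in O}w_j(Nb)_j.\tag{12}$$

For $j\in O$ we have $a_j^0=\nu y_j+(Nu)_j$, where $y_j$ is fixed. So $w_j$ depends only on $e_j$ and $u_j-e_j$. Because $u-e$ is independent of $e$, $E[w_j\mid e]$ is a function of $t_j$, with $L^2$ norm $O(\lambda)$. The expansion of $g'$ contains only degrees three and higher, so
$$|Ew_jb_i|\le C\lambda(|P_{ij}|^3+\delta|P_{ij}|).$$
Multiplying by $|N_{ji}|$ and summing gives $|ER|\le C\lambda\delta s$.

The maps $u\mapsto w$ and $u\mapsto Nb$ are $C$-Lipschitz. Each $(Nb)_j$ is centered, so the Gaussian Poincaré inequality gives $E(Nb)_j^2\le C$. A second application gives
$$\operatorname{Var}R\le C\,E\big(\|w\|^2+\|(Nb)_O\|^2\big)\le C\lambda^2s.$$
Thus $R=o_P(\sqrt n)$.

Finally,
$$\frac\kappa{2\nu}(\|e+Pw\|^2-\|e\|^2)=\frac\kappa\nu e^tw+\frac\kappa2\|w\|^2+\tilde O(\delta s).$$
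This cancels the main terms in (11) and (12). By (10),
$$G(e+Pw)=G(e)+L+o_P(\sqrt n).$$

*Step 4: the outliers' own terms.* By (8), $a_j^0$ is normal with mean $\nu y_j$ and variance $\nu\kappa+O(\delta)$. Since $\chi'(t)$ and $t\chi'(t)$ are bounded,
$$E\chi_j(a_j^0)=\nu\psi_\chi(y_j)+O(\delta)$$
uniformly in $y_j$. Also $E\chi_j(e_j)=0$, and $L$ is $C\sqrt s$-Lipschitz in $u$. Hence $L=\nu\sum_{j\in O}\psi_\chi(y_j)+o_P(\sqrt n)$.

*Step 5: the central term.* We have
$$G(e)=\sum_ig(t_i)+\frac12(\|e\|^2-m)+\frac12\sum_i\Big(\frac1{P_{ii}}-\frac1\nu\Big)(e_i^2-P_{ii}).$$
All three terms are centered, and the first is uncorrelated with the other two. The first has variance
$$n\|g\|^2+O\Big(\sum_{i\ne j}P_{ij}^4\Big)=n\|g\|^2+O(n\delta^2).$$
The second has variance $m/2$ and the third $O(n\delta^2)$. So $U_n=\sqrt n\,G(e)/m$ has variance tending to $V(\chi)$.

Chatterjee (2009, Theorem 2.2) bounds the total variation distance between a smooth function $F(u)$ and the normal law with the same mean and variance by
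$$\frac{2\sqrt5\,(E\|\nabla F\|^4)^{1/4}(E\|\nabla^2F\|^4)^{1/4}}{\operatorname{Var}F}.$$
For $F(u)=G(Pu)$ this is $O(n^{-1/2})$.

The function $\psi_\chi(y)$ is continuous in $\nu$, uniformly in $y$, and $|O|=O(\sqrt n)$. We may therefore return to the original $n$ and $\nu$, which gives the stated expansion. Since $|O|/\sqrt n\to r$ in probability, $\mathrm{GES}\le\sup|\psi_\chi|$. If only the errors are contaminated, Lemma 1 shows that $I$ contains all rows with probability tending to one. This identifies the influence function and gives equality. ∎

### Approximation by smooth loss functions

**Lemma 2.** *If $\chi\in L^2(\Phi)$ and $\sup|\mathcal S\chi|\le1$, then $\chi$ is an $L^2(\Phi)$ limit of functions $\chi_j\in C_c^\infty$ with $\sup|\mathcal S\chi_j|\le1$.*

*Proof.* Suppose not. By separation there is $h\in L^2(\Phi)$ with $\langle h,\chi\rangle>1$ and $|\langle h,\xi\rangle|\le\sup|\mathcal S\xi|$ for all $\xi\in C_c^\infty$. The Hahn–Banach and Riesz theorems give a signed measure $\mu$, of total variation at most one, such that $\langle h,\xi\rangle=\int\mathcal S\xi\,d\mu$ for these $\xi$. Thus $h\varphi=M:=\mu*\varphi_\kappa$ almost everywhere.

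Put $f=\mathcal S\chi$. We get a contradiction if $\int\chi M\,dt=\int f\,d\mu$. Fubini's theorem does not apply directly, so we prove this identity by analytic continuation. For $0<z\le1$ let
$$A(z)=\int f(zx)e^{-(1-z^2)x^2/(2\kappa)}d\mu(x),\qquad B(z)=\int\chi(t)M(zt)e^{-(1-z^2)t^2/(2\kappa)}dt.$$
For small $z$ the function $\chi(t)e^{-(1-z^2)t^2/(2\kappa)}$ is integrable. Then $A(z)=B(z)$ follows from Fubini's theorem and the identity
$$\varphi_\kappa(t-zx)e^{-(1-z^2)x^2/(2\kappa)}=\varphi_\kappa(zt-x)e^{-(1-z^2)t^2/(2\kappa)}.$$

Suppose that an entire function $F$ is bounded on $\mathbb R$ and satisfies $|F(\zeta)|\le Ce^{C|\zeta|^2}$. Then
$$|F(\zeta)|\le C'e^{C|\operatorname{Im}\zeta^2|}\qquad\text{for }|\operatorname{Im}\zeta|\le|\operatorname{Re}\zeta|.\tag{13}$$
This is the Phragmén–Lindelöf principle applied to $F(\zeta)e^{\pm iC\zeta^2}$ in sectors of angle $\pi/4$. By (3), it applies to $f$.

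The function $M$ is entire with $|M(\zeta)|\le Ce^{C|\zeta|^2}$, and each of its derivatives is bounded on $\mathbb R$. Moreover $M_1(t)=M(t)e^{t^2/4}$ lies in $L^2(dt)$. The Gagliardo–Nirenberg inequality on unit intervals, with derivatives of sufficiently high order, gives $|M(t)|\le C_\epsilon e^{-(1-\epsilon)t^2/4}$ for every $\epsilon>0$. So (13) also applies to $M(\zeta)e^{(1-\epsilon)\zeta^2/4}$.

For $0<z<1$ we have $(1-z^2)/(2\kappa)+z^2/4>1/4$, and $\chi(t)e^{-t^2/4}\in L^2(dt)$. Taking $\epsilon$ small, both integrands are therefore dominated in a complex neighborhood of $z$. Hence $A$ and $B$ are analytic on $(0,1)$ and agree there.

As $z\uparrow1$, $A(z)\to A(1)$ by dominated convergence. Also
$$B(z)=\int\chi(t)e^{-t^2/4}\cdot M_1(zt)\,e^{-(1-z^2)(1/(2\kappa)-1/4)t^2}dt\longrightarrow B(1),$$
because the second factor tends to $M_1$ in $L^2(dt)$. So $A(1)=B(1)$. ∎

### Proof of Theorem 3 and Corollary 2

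We use the feasibility statement of Theorem 5, which is proved independently below. The lower bound and the last assertion then follow from Theorem 1.

The function $D_\kappa$ is convex and finite on $(\gamma_0,\infty)$, hence continuous there. Take $\gamma'\in(\gamma_0,\gamma)$ and let $\chi$ solve (5) at $\gamma'$. Approximate $\chi$ by Lemma 2 and take even parts $\chi_j$. The functions
$$\frac{\chi_j-E\chi_j(Z)}{E[\chi_j(Z)(Z^2-1)]}\tag{14}$$
satisfy the hypotheses of Theorem 2. For large $j$ the corresponding estimators have GES at most $\gamma$, and their ASV tends to $V(\chi)$. Letting $\gamma'\uparrow\gamma$ proves Theorem 3.

If $\chi$ is feasible in (5), then $\psi_\chi$ is feasible for $\kappa=0$ with the same $\gamma$. So $\sum_{q\ge4}\langle\psi_\chi,h_q\rangle^2\ge D_0(\gamma)$. By (2), $D_\kappa(\gamma)\ge\nu^{-2}D_0(\gamma)$, which is Corollary 2. ∎

### Proof of Theorem 4

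Fix $\epsilon\in(0,1/4)$. Constants depend only on $\epsilon$ and $\kappa_0$. Note that $\sin^2\theta=\kappa(2-\kappa)$.

*Construction.* For real $t$ let $b=i\tanh t/\sin\theta$, and define
$$k_t(x)=(\cosh t)^{-1/2}(1+\kappa b)^{-1/2}\exp\Big\{\frac{bx^2}{2(1+\kappa b)}\Big\}.$$
Since $|b|\sin\theta<1$, this function lies in complex $L^2(\Phi)$. Gaussian integration gives
$$\mathcal Sk_t(x)=(\cosh t)^{-1/2}\exp\Big\{\frac{ix^2\tanh t}{2\sin\theta}\Big\}.\tag{15}$$
If $b'$ corresponds to $t'$, it also gives
$$\langle k_t,k_{t'}\rangle=\frac{\{1-\nu(b+\bar b')-b\bar b'\sin^2\theta\}^{-1/2}}{(\cosh t\cosh t')^{1/2}}=\Big\{\frac{\sin\theta}{\sin(\theta-i(t-t'))}\Big\}^{1/2}.$$

This depends only on $t-t'$. By Bochner's theorem it equals $Ee^{i(t-t')W}$ for a random variable $W$, whose law is a Meixner distribution. The characteristic function of $W$ is analytic in the strip $|\operatorname{Im}t|<\theta$. Hence $Ee^{xW}=\{\sin\theta/\sin(\theta-x)\}^{1/2}$ for $|x|<\theta$, and
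$$Ee^{(1-\epsilon)\theta|W|}\le C.\tag{16}$$
The map $e^{itW}\mapsto k_t$ extends to a linear isometry between the closed spans. Differentiating at $t=0$ shows that it sends $W$ to $(x^2-\kappa)/(2\sin\theta)$.

Choose a real $K\in C_c^\infty$ with $K(w)=w$ on $[-1,1]$ and $|K|\le1+\epsilon$. Write $K(w)=\int\hat K(t)e^{itw}dt$. For large $A$ define the even function
$$\chi_A=A\sin\theta\,\operatorname{Re}\int\hat K(t)k_{t/A}\,dt-\frac\nu2.$$
By the isometry and (16),
$$\|\chi_A-\chi_{LS}\|^2\le E\{AK(W/A)-W\}^2\le Ce^{-(1-2\epsilon)\theta A}.$$

Put $w=x^2/(2A\sin\theta)$ and substitute $\tau=A\tanh(t/A)$. By (15),
$$\int\hat K(t)\,\mathcal Sk_{t/A}(x)\,dt=\int\hat K_A(\tau)e^{i\tau w}d\tau,$$
where
$$\hat K_A(\tau)=\hat K(A\operatorname{artanh}(\tau/A))\,(1-\tau^2/A^2)^{-3/4}\,\mathbf 1\{|\tau|<A\}.$$
We have $\hat K_A\to\hat K$ pointwise, and
$$\int|\hat K_A|=\int|\hat K(t)|\{\cosh(t/A)\}^{-1/2}dt\longrightarrow\int|\hat K|.$$
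By Scheffé's lemma $\hat K_A\to\hat K$ in $L^1$, and this convergence does not involve $\theta$. Thus
$$\sup|\mathcal S\chi_A|\le(1+\epsilon+o(1))A\sin\theta.$$

Normalizing $\chi_A$ as in (14) preserves both estimates. With $A=\nu\gamma/((1+2\epsilon)\sin\theta)$, the result is feasible for large $\nu\gamma$. Hence
$$\log\frac1{D_\kappa(\gamma)}\ge\frac{1-2\epsilon}{1+2\epsilon}\,\gamma\theta\cot\theta-C.$$

*Converse.* Now put $A=\nu\gamma/\sin\theta$, so that $\theta A=\gamma\theta\cot\theta$. Suppose that along a sequence with $A\to\infty$ there are feasible $\chi$ for which $g=\chi-\chi_{LS}$ satisfies
$$\|g\|^2\le e^{-(1+2\epsilon)\theta A}.\tag{17}$$
We derive a contradiction. With $f=\mathcal S\chi$, define for $\operatorname{Re}v>0$
$$R(v)=(2\pi v)^{-1/2}\int f(x)e^{-x^2/(2v)}dx-\frac{v-\nu}2.$$
The constraint on $f$ gives
$$|R(v)|\le A(|v|/\operatorname{Re}v)^{1/2}+(|v|+1)/2.\tag{18}$$
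For $0<v<1+\nu$,
$$R(v)=Eg(\sqrt{v+\kappa}\,Z)=\sum_j\langle g,h_{2j}\rangle\frac{\sqrt{(2j)!}}{2^jj!}(v-\nu)^j.$$
Analytic continuation and the Cauchy–Schwarz inequality give
$$|R(v)|\le\|g\|(1-|v-\nu|^2)^{-1/4}\qquad\text{if }\operatorname{Re}v>0,\ |v-\nu|<1.\tag{19}$$

Substitute $v=\sin\theta\cot\zeta$, where $\zeta=a+ib$ has real part $1/A\le a\le a_1:=(1+\epsilon)\theta/2$. On this strip $\operatorname{Re}v>0$, $|v|\le CA$, and
$$\frac{|v|}{\operatorname{Re}v}=\Big(1+\frac{\sinh^22b}{\sin^22a}\Big)^{1/2}\le CA|\zeta|e^{2|b|},\qquad 1-|v-\nu|^2=\frac{\sin\theta\,\sin(2a-\theta)}{|\sin\zeta|^2}.$$
Consider
$$\Psi(\zeta)=\frac{R(\sin\theta\cot\zeta)\,e^{\zeta^2}}{A\,(A\zeta)^{1/2}}.$$
By (18), $|\Psi|\le C$ on the strip. By (19), $|\Psi|\le C\|g\|$ on its right edge. Put $\rho=(1+2\epsilon)/(1+\epsilon)>1$. Hadamard's three-lines theorem and (17) give
$$|\Psi(\xi/A)|\le C\|g\|^{(\xi-1)/(Aa_1-1)}\le Ce^{-\rho\xi},\qquad1\le\xi\le Aa_1.\tag{20}$$

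Let $F_A(w)=f(\sqrt{2Aw\sin\theta})/(A\sin\theta)$ for $w>0$, so that $|F_A|\le1$. For real $\zeta$ and $\xi'=A\tan\zeta$, a change of variables gives
$$\frac{R(\sin\theta\cot\zeta)-\nu/2}{A\sin\theta}=\sqrt{\xi'/\pi}\int_0^\infty(F_A(w)-w)w^{-1/2}e^{-\xi'w}dw.$$
Pass to a weak-$*$ limit $F$ of $F_A$, and put $h(w)=(F(w)-w)w^{-1/2}$. Then $|F|\le1$. Since $A\tan(\xi/A)\to\xi$, (20) yields
$$\Big|\int_0^\infty h(w)e^{-\xi w}dw\Big|\le Ce^{-\rho\xi}\qquad\text{for all }\xi\ge1.$$

The part of this integral over $(\rho,\infty)$ obeys the same bound. Therefore
$$\Lambda(z)=\int_0^\rho h(w)e^{z(\rho-w)}dw$$
is bounded on the positive real axis. It is also entire of exponential type and bounded on the closed left half-plane. The Phragmén–Lindelöf principle in the two remaining quadrants shows that $\Lambda$ is bounded, hence constant. It vanishes at $-\infty$, so $\Lambda\equiv0$. Thus $F(w)=w$ almost everywhere on $(0,\rho)$, contradicting $|F|\le1$.

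So (17) fails for all large $A$, uniformly in $\kappa$. Letting $\epsilon\to0$ completes the proof. ∎

### Proof of Theorem 5

Let $\chi$ be feasible and put $\psi=\psi_\chi$. We have $E|Z^2-q_0^2|=1/\gamma_0$ and $E[\psi(Z)(Z^2-q_0^2)]=1$. Hence
$$E\big[\{\gamma-\psi(Z)\operatorname{sign}(Z^2-q_0^2)\}\,|Z^2-q_0^2|\big]=\gamma/\gamma_0-1=:\Delta.\tag{21}$$
The integrand is nonnegative. It cannot vanish almost everywhere, because $\psi$ is continuous. So $\gamma>\gamma_0$.

Let $\Delta$ be small and let $K$ be a sufficiently large absolute constant. By (21), $\psi\le-\gamma/2$ somewhere in $[q_0-2K\sqrt\Delta,\,q_0-K\sqrt\Delta]$. Likewise $\psi\ge\gamma/2$ somewhere in $[q_0+K\sqrt\Delta,\,q_0+2K\sqrt\Delta]$. Thus $|\psi'(y_0)|\ge c/\sqrt\Delta$ for some $y_0\in(0,1)$.

Put $R^2=1+\log(2\|\chi\|^2)\ge1$. By (3), $|\psi|\le\gamma e^{CR^2}$ on the disc of radius $R$ about $y_0$, while $|\psi|\le\gamma$ on its real diameter. The two-constants theorem in each half-disc gives
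$$|\psi(z)|\le\gamma e^{CR|\operatorname{Im}z|}\qquad\text{for }|z-y_0|\le R/2.$$
Cauchy's estimate on a circle of radius $1/(2R)$ then gives $|\psi'(y_0)|\le CR$. Hence $R^2\ge c/\Delta$. For the minimizer, $1/e_\kappa(\gamma)\ge1+2D_\kappa(\gamma)=2\|\chi\|^2$. This proves the upper bound on $e_\kappa(\gamma)$.

For the other bound, let $k$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Put $k_\Omega(y)=\Omega k(\Omega y)$ and
$$\tilde\psi=1-2\,\mathbf 1_{[-q_0,q_0]}*k_\Omega.$$
Then $|\tilde\psi|\le1$. Since $k$ is even, a second-order Taylor expansion of $\varphi(y)$ and $(y^2-1)\varphi(y)$ gives
$$E\tilde\psi(Z)=O(\Omega^{-2}),\qquad E[\tilde\psi(Z)(Z^2-1)]=1/\gamma_0+O(\Omega^{-2}).$$
Normalizing as in (14) yields $\psi\in\mathcal C$ with $\sup|\psi|\le\gamma_0+C_1\Omega^{-2}$.

Apart from an additive constant, $\psi$ has a bounded Fourier transform supported in $[-\Omega,\Omega]$. Dividing by the Gaussian multiplier produces an even $\chi$ with $\psi_\chi=\psi$ and
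$$\sup|\chi|\le C\Omega e^{\kappa\Omega^2/(2\nu)}.$$
By Mehler's formula, $\chi\in\mathcal C$. Taking $\Omega^2=C_1/(\gamma-\gamma_0)$ proves the lower bound on $e_\kappa(\gamma)$. It also proves feasibility for all $\gamma$ slightly above $\gamma_0$, and hence for all $\gamma>\gamma_0$. ∎

## References

Anscombe, F.J., 1961. Examination of residuals. Proc. Fourth Berkeley Symp. Math. Statist. Probab. 1, 1–36.

Baraniuk, R., Davenport, M., DeVore, R., Wakin, M., 2008. A simple proof of the restricted isometry property for random matrices. Constr. Approx. 28, 253–263.

Chatterjee, S., 2009. Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Related Fields 143, 1–40.

Comminges, L., Collier, O., Ndaoud, M., Tsybakov, A.B., 2021. Adaptive robust estimation in sparse vector model. Ann. Statist. 49, 1347–1377.

Donoho, D.L., Montanari, A., 2015. Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$. arXiv:1503.02106.

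El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B., 2013. On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. USA 110, 14557–14562.

El Karoui, N., Purdom, E., 2018. Can we trust the bootstrap in high-dimensions? The case of linear models. J. Mach. Learn. Res. 19(5), 1–66.

Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J., Stahel, W.A., 1986. Robust Statistics: The Approach Based on Influence Functions. Wiley.

Koller, M., Stahel, W.A., 2011. Sharpening Wald-type inference in robust regression for small samples. Comput. Statist. Data Anal. 55, 2504–2515.

Mammen, E., 1996. Empirical process of residuals for high-dimensional linear models. Ann. Statist. 24, 307–335.

Maronna, R.A., Yohai, V.J., 2010. Correcting MM estimates for "fat" data sets. Comput. Statist. Data Anal. 54, 3168–3173.

Rieder, H., 1994. Robust Asymptotic Statistics. Springer.

Rousseeuw, P.J., Leroy, A.M., 1987. Robust Regression and Outlier Detection. Wiley.

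Van Aelst, S., Willems, G., Zamar, R.H., 2013. Robust and efficient estimation of the residual scale in linear regression. J. Multivariate Anal. 116, 278–296.

van der Vaart, A.W., 1991. On differentiable functionals. Ann. Statist. 19, 178–204.

Zhang, C.-H., Zhang, S.S., 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. J. R. Stat. Soc. B 76, 217–242.
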